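\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Q}{\mathbb{Q}}

\begin{document}

\title{On the Strength of Split, Triangle and Quadrilateral Cuts:\\ A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For mixed integer programs with two rows and two free integer variables, Basu, Bonami, Cornu\'ejols and Margot proved that the triangle closure and the quadrilateral closure are each within a factor $2$ of the integer hull, whereas the split closure is within no constant factor. We give a short proof. It uses no description of the facets, solves no linear program, and does not divide the plane into regions for the fractional point. It also yields the better factor $\frac32$ of Awate, Cornu\'ejols, Guenin and Tun\c{c}el.
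\end{abstract}

\section{Introduction}

Let $f\in\Q^2\setminus\Z^2$ and $r^1,\dots,r^k\in\Q^2\setminus\{0\}$. This paper is about the two-row model
\begin{equation}\label{model}
x=f+\sum_{j=1}^k r^js_j,\qquad x\in\Z^2,\qquad s\in\R^k_+
\end{equation}
of Andersen, Louveaux, Weismantel and Wolsey \cite{alww}. Its \emph{integer hull} $R_f^k$ is the convex hull of the vectors $s$ that occur in solutions of (\ref{model}). The data are rational, so $R_f^k$ is a polyhedron (Meyer \cite{meyer}).

A closed convex subset of the plane with nonempty interior is \emph{lattice-free} if its interior misses $\Z^2$. Every such set lies in a maximal one \cite{bccz}. The maximal ones have the following classical description.

\begin{theorem}[Lov\'asz \cite{lovasz}]\label{thm:lovasz}
A maximal lattice-free convex set in the plane is
\begin{itemize}
\item[(i)] a split $c\le ax_1+bx_2\le c+1$, with $a,b,c\in\Z$ and $a,b$ coprime; or
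\item[(ii)] a triangle, each edge of which has an integral point in its relative interior; or
\item[(iii)] a quadrilateral, each edge of which has exactly one integral point in its relative interior, these four points being the vertices of a parallelogram of area $1$.
\end{itemize}
\end{theorem}

Conversely, a lattice-free polygon with an integral point in the relative interior of each edge is maximal, since any larger convex set has one of these points in its interior.

For a polyhedron $B$ with $f$ in its interior, let $\psi_B(r)=\inf\{t>0: f+r/t\in B\}$. This function is sublinear, and enlarging $B$ cannot increase it. If $B$ is given by nonconstant affine inequalities $e_i\ge0$, then
\begin{equation}\label{gauge}
\psi_B(x-f)=\max_i\Bigl(1-\frac{e_i(x)}{e_i(f)}\Bigr)^{+},
\end{equation}
where $t^+=\max\{t,0\}$. The \emph{cut of $B$} is the intersection cut of Balas \cite{balas},
\[
\Psi_B(s):=\sum_{j=1}^k\psi_B(r^j)s_j\ \ge\ 1 .
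\]
The \emph{split closure} $S_f^k$ consists of the points of $\R^k_+$ that satisfy the cuts of all splits with $f$ in their interior. The \emph{triangle closure} $T_f^k$ and the \emph{quadrilateral closure} $Q_f^k$ are defined in the same way from the maximal lattice-free triangles and quadrilaterals. None of these sets is affected by an affine unimodular change of the coordinates $x$.

\subsection{Motivation}

Basu, Bonami, Cornu\'ejols and Margot \cite{bbcm} compared these closures using a measure due to Goemans \cite{goemans}. In their notation, which we keep, the relaxation of the integer hull by a factor $\alpha\ge1$ is
\[
\alpha R_f^k=\{s\in\R^k_+:\ \alpha s\in R_f^k\}.
\]
This set grows with $\alpha$. Their main theorem says that $T_f^k$ and $Q_f^k$ lie in $2R_f^k$, and they show that no such bound holds for $S_f^k$.

Their proof of the upper bound starts from a characterization of the facets of $R_f^k$ and reduces to rays that point to the corners of a polygon. It then restricts $f$ to suitable regions, solves a parametric linear program for each region, and minimizes the value over the parameter. Awate \cite{awate} refined this method to get the factor $1.71$ for $Q_f^k$. Awate, Cornu\'ejols, Guenin and Tun\c{c}el \cite{acgt} reached $\frac32$ for both closures. They also treat subfamilies of triangles and prove the lower bound $\frac98$, which we do not discuss. Averkov, Basu and Paat \cite{abp} obtain constant factors in every dimension from the flatness theorem, but their general bound exceeds $2$ in the plane.

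Our aim is a proof that is quick to check. Several ingredients are not ours. Replacing a polygon by triangles that each lose one of its corners, and passing to limits of cuts, are ideas of \cite{bbcm}. The three auxiliary triangles of Section~\ref{sec:Q} are those of \cite{awate}, where the value in Lemma~\ref{lem:avg} appears as the optimum of a $3\times3$ linear program. As we recall it, \cite{acgt} also uses such programs, with the auxiliary triangles of Sections~\ref{sec:T} and~\ref{sec:Q}. The sets that we call frames are the planar parametric cross-polytopes of Balas and Qualizza \cite{bq}. Dash, Dey and G\"unl\"uk \cite{ddg} determined which maximal lattice-free sets give the corresponding cuts.

The simplification is to describe each lost corner by an affine function, scaled to be at least $-1$ on the polygon, and to use the values of these functions at $f$ as multipliers for the cuts. This handles all rays at once. It remains to see that the multipliers add up to at least $2$, and for both quadrilaterals and triangles this comes from $t+1/t\ge2$.

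\subsection{Results}

We prove the four comparison theorems of \cite{bbcm}, numbered 1.4, 1.6, 1.7 and 1.8 there. No result of that paper is used.

\begin{theorem}\label{thm:incl}
Both $T_f^k$ and $Q_f^k$ are contained in $S_f^k$.
\end{theorem}

A maximal lattice-free triangle is of \emph{Type 1} if its integral points are its vertices and the midpoints of its edges.

\begin{theorem}\label{thm:type1}
Let $f$ be interior to a Type 1 triangle $B$, and suppose that three of the rays point from $f$ to the vertices of $B$. Let $f_1,f_2,f_3$ be the barycentric coordinates of $f$ with respect to the midpoints of the edges, and put $W=f_1^++f_2^++f_3^+$. Then
\[
\min\{\Psi_B(s): s\in S_f^k\}=\frac{W}{W+1}.
\]
\end{theorem}

This value is $\frac12$ on the triangle of midpoints and tends to $\frac23$ at the vertices of $B$. It agrees with the formulas of \cite[Theorem 6.1]{bbcm}. The main theorem comes next, followed by its negative counterpart.

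\begin{theorem}\label{thm:main}
$R_f^k\subseteq T_f^k\subseteq\frac32R_f^k$ and $R_f^k\subseteq Q_f^k\subseteq\frac32R_f^k$. In particular, both closures lie in $2R_f^k$.
\end{theorem}

\begin{theorem}\label{thm:bad}
For every $\alpha>1$, some instance of (\ref{model}) with $k=2$ has $S_f^k\not\subseteq\alpha R_f^k$.
\end{theorem}

Theorem~\ref{thm:main} is proved in Section~\ref{sec:main}, which does not depend on Section~\ref{sec:type1}.

\section{Splits vs.\ triangles and quadrilaterals}\label{sec:frames}

Take a parallelogram of area $1$ with integral vertices. At each vertex, choose a closed half-plane that contains the parallelogram and has the vertex on its boundary. The four half-planes need not be distinct. We call their intersection a \emph{frame}. Choose lattice coordinates in which the parallelogram is $[0,1]^2$, and put
\[
u_1=x_1,\qquad u_2=x_2,\qquad u_3=1-x_1,\qquad u_4=1-x_2 .
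\]
A frame is then given by
\begin{equation}\label{frame}
a_iu_i+b_iu_{i+1}\ge0\qquad(i\bmod 4),
\end{equation}
where $a_i,b_i\ge0$ are not both zero. Call it \emph{proper} if all eight coefficients are positive.

\begin{lemma}\label{lem:frame}
\begin{itemize}
\item[(i)] The proper frames are the maximal lattice-free quadrilaterals.
\item[(ii)] In a proper frame, replace the two inequalities involving $u_i$ by $u_i\ge0$. The result is a maximal lattice-free triangle.
\item[(iii)] The cut of any frame with $f$ in its interior is valid for $Q_f^k$.
\end{itemize}
\end{lemma}

\begin{proof}
At an integral point, one of $u_1,u_3$ and one of $u_2,u_4$ are nonpositive, so some inequality in (\ref{frame}) fails to hold strictly. Thus every frame is lattice-free.

A proper frame is a quadrilateral with a vertex of the square in the relative interior of each edge, so it is maximal. The converse follows from Theorem~\ref{thm:lovasz}(iii).

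In (ii), take $i=1$ by symmetry. The new set is a frame bounded by the line $x_1=0$, a line of positive slope through $(1,0)$ and a line of negative slope through $(1,1)$. It is a triangle with $(0,0)$, $(1,0)$, $(1,1)$ in the relative interiors of its three edges.

For (iii), add $\varepsilon>0$ to all eight coefficients and let $\varepsilon\to0$. For small $\varepsilon$ these proper frames have $f$ in their interior, and by (\ref{gauge}) their cuts converge to the given cut.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:incl}]
In suitable lattice coordinates, a split is $\{u_1\ge0,\ u_3\ge0\}$. This is a frame, so its cut is valid for $Q_f^k$. By (\ref{gauge}), its cut is also the limit of the cuts of the triangles
$\{u_1\ge0,\ u_3+\varepsilon u_2\ge0,\ u_3+\varepsilon u_4\ge0\}$
from Lemma~\ref{lem:frame}(ii). Hence it is valid for $T_f^k$.
\end{proof}

\section{Tools}

\subsection{Cuts describe the integer hull}

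The following fact is standard \cite{alww,ccz}. We include the usual argument.

\begin{lemma}\label{lem:hull}
$R_f^k=S_f^k\cap T_f^k\cap Q_f^k$.
\end{lemma}

\begin{proof}
If $(x,s)$ solves (\ref{model}) and $B$ is lattice-free with $f$ in its interior, then $\Psi_B(s)\ge\psi_B(x-f)\ge1$. This gives one inclusion.

Now let $\bar s\in\R^k_+\setminus R_f^k$. Each $r^j$ has an integral positive multiple, so $R_f^k+\R^k_+=R_f^k$. Hence there is $\gamma\ge0$ with $\gamma\bar s<1$ and $\gamma s\ge1$ on $R_f^k$. Increasing $\gamma$ slightly, we may assume that $\gamma>0$ and that $\gamma s>1$ on $R_f^k$. Then the convex hull of $f$ and the points $f+r^j/\gamma_j$ contains no integral point. A small convex neighborhood of this compact set is lattice-free, and so lies in a maximal lattice-free set $B$. We have $\psi_B(r^j)\le\gamma_j$, so $\Psi_B(\bar s)<1$. By Theorem~\ref{thm:lovasz}, $\bar s$ is outside one of the three closures.
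\end{proof}

\subsection{Averaging cuts}

\begin{lemma}\label{lem:avg}
Let $B$ be a convex polygon with $f$ in its interior. Let $\ell_1,\dots,\ell_m$ be nonconstant affine functions such that, at each point of $B$,
\begin{equation}\label{caps}
\text{every $\ell_i$ is at least $-1$, and at most one $\ell_i$ is negative.}
\end{equation}
Let $B_i$ be a polyhedron containing $B\cap\{\ell_i\ge0\}$. If $s\ge0$ satisfies the cut of $B_i$ for each $i$ with $\ell_i(f)>0$, then
\[
\Psi_B(s)\ge\frac{W}{W+1},\qquad\text{where } W=\sum_{i=1}^m\ell_i(f)^+ .
\]
\end{lemma}

\begin{proof}
Let $I=\{i:\ell_i(f)>0\}$. For $i\in I$, the point $f$ is interior to $B\cap\{\ell_i\ge0\}$, and hence to $B_i$. If $x$ is on the boundary of $B$, then $\psi_B(x-f)=1$, and (\ref{gauge}) gives
\[
\psi_{B_i}(x-f)\le 1+\frac{(-\ell_i(x))^+}{\ell_i(f)} .
\]
Multiply by $\ell_i(f)$ and add. By (\ref{caps}) we get $\sum_{i\in I}\ell_i(f)\psi_{B_i}(x-f)\le W+1$. By homogeneity, $\sum_{i\in I}\ell_i(f)\psi_{B_i}\le(W+1)\psi_B$ on all of $\R^2$. Therefore
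$(W+1)\Psi_B(s)\ge\sum_{i\in I}\ell_i(f)\Psi_{B_i}(s)\ge W$.
\end{proof}

\subsection{Coordinates for a triangle}\label{sec:coord}

Let $B$ be a maximal lattice-free triangle. Pick integral points $y^1,y^2,y^3$, one in the relative interior of each edge. Every other point of their convex hull is interior to $B$, and so is not integral. By Pick's formula they span a triangle of area $\frac12$, so they form an affine basis of $\Z^2$.

When working with $B$, we write points, including $f$, in barycentric coordinates $x=(x_1,x_2,x_3)$ with respect to $y^1,y^2,y^3$, and we take indices modulo $3$. Thus $x_1+x_2+x_3=1$, and each set $\{0\le x_i\le1\}$ is a split. The integral point
\[
w^i=y^{i+1}+y^{i+2}-y^i
\]
completes $y^1,y^2,y^3$ to a parallelogram of area $1$.

\section{Split closure vs.\ a Type 1 triangle}\label{sec:type1}

\begin{proof}[Proof of Theorem~\ref{thm:type1}]
Here $B=\{x_1,x_2,x_3\le1\}$, with vertices $w^1,w^2,w^3$. The functions $\ell_i=x_i$ satisfy (\ref{caps}). Lemma~\ref{lem:avg}, with the splits $B_i=\{0\le x_i\le1\}$, gives the lower bound.

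For the upper bound, renumber and rescale the rays so that $r^i=w^i-f$ for $i\le3$. This does not change the minimum. Put $s_i=f_i^+/(W+1)$ for $i\le3$ and $s_j=0$ otherwise, so that $\Psi_B(s)=W/(W+1)$. We show that $s\in S_f^k$.

Let $S=\{-1\le\pi\le0\}$ be a split with $f$ in its interior, where $\pi$ is affine and integral on $\Z^2$. Put $q_i=\pi(y^i)$. Replacing $\pi$ by $-1-\pi$ and renumbering if necessary, assume $q_1\ge q_2\ge q_3$ and $q_2\ge0$. Then $\pi(w^3)=q_1+q_2-q_3\ge0$ and
\[
f_3\,\pi(w^3)+\pi(f)=(1-f_2)q_1+(1-f_1)q_2\ge0 .
\]
As $\pi(f)<0$, it follows that $f_3>0$ and $\psi_S(r^3)\ge1-\pi(w^3)/\pi(f)\ge1+1/f_3$. Also $\psi_S(r^1),\psi_S(r^2)\ge1$, because $w^1$ and $w^2$ are integral. Hence $\Psi_S(s)\ge1$.
\end{proof}

\section{Triangle and quadrilateral closures vs.\ the integer hull}\label{sec:main}

We now prove Theorem~\ref{thm:main}. By Lemma~\ref{lem:hull}, it is enough to show that $\Psi_B\ge\frac23$ on $T_f^k$ and on $Q_f^k$, for every maximal lattice-free $B$ with $f$ in its interior. Theorem~\ref{thm:incl} takes care of splits, and each closure satisfies its own cuts. Theorems~\ref{thm:T} and~\ref{thm:Q} cover what is left. Each applies Lemma~\ref{lem:avg} with $W\ge2$.

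\subsection{Approximating a quadrilateral cut by triangle cuts}\label{sec:T}

\begin{theorem}\label{thm:T}
If $B$ is a maximal lattice-free quadrilateral with $f$ in its interior, then $\Psi_B\ge\frac23$ on $T_f^k$.
\end{theorem}

\begin{proof}
Write $B$ as a proper frame (\ref{frame}). The triangle $B_i$ of Lemma~\ref{lem:frame}(ii) contains $B\cap\{u_i\ge0\}$.

At a point of $B$, at most one $u_i$ is negative: two consecutive ones would violate (\ref{frame}), and two opposite ones add up to $1$. So if $u_i<0$, then $u_{i-1}$ and $u_{i+1}$ lie in $[0,1]$, and (\ref{frame}) gives
\[
-u_i\le h_i:=\min\{b_i/a_i,\ a_{i-1}/b_{i-1}\}.
\]
Clearly $h_ih_{i+1}\le1$. With $h=\max\{h_1,h_3\}$ we therefore have $h_2,h_4\le1/h$. Thus the functions
\[
\ell_1=u_1/h,\qquad \ell_2=hu_2,\qquad \ell_3=u_3/h,\qquad \ell_4=hu_4
\]
satisfy (\ref{caps}). Their sum is the constant $h+1/h$, so $W\ge2$.
\end{proof}

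\subsection{Approximating a triangle cut by quadrilateral cuts}\label{sec:Q}

\begin{theorem}\label{thm:Q}
If $B$ is a maximal lattice-free triangle with $f$ in its interior, then $\Psi_B\ge\frac23$ on $Q_f^k$.
\end{theorem}

\begin{proof}
Use the coordinates of Section~\ref{sec:coord}. Let $e_i\ge0$ be the inequality of the edge through $y^i$, scaled so that $e_i(y^{i+2})=1$. Then
\begin{equation}\label{tri}
e_i=1-x_i+c_ix_{i+1},\qquad\text{where } 1+c_i=\frac{e_i(y^{i+1})}{e_i(y^{i+2})}>0 .
\end{equation}

\emph{The sets $B_i$.} At $w^{i+2}$, the functions $e_i,e_{i+1},e_{i+2}$ take the values $c_i,\ -c_{i+1},\ 2+c_{i+2}$. So for any $c_1,c_2,c_3>-1$,
\begin{equation}\label{isframe}
\text{if $c_i\ge0\ge c_{i+1}$ and $c_ic_{i+1}=0$, then $\{e_1,e_2,e_3\ge0\}$ is a frame.}
\end{equation}
Indeed, the three half-planes then support the parallelogram with vertices $y^1,y^2,y^3,w^{i+2}$ at $y^1,y^2,y^3$ respectively, and one of them also supports it at $w^{i+2}$.

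Suppose that $B$ has $c_i\ge0\ge c_{i+1}$ for some $i$. Since $w^{i+2}$ is not interior to $B$, we have $c_ic_{i+1}=0$. Then $B$ is a frame, and Lemma~\ref{lem:frame}(iii) finishes the proof.

Otherwise $c_i\ge0$ implies $c_{i+1}>0$, so the $c_i$ are all positive or all negative. Exchanging the labels of $y^2$ and $y^3$ inverts the three ratios in (\ref{tri}), so we may assume that all $c_i>0$. Let $B_i$ be obtained from $B$ by replacing $c_i$ with $0$. It contains $B\cap\{x_i\le1\}$. It is a frame by (\ref{isframe}), so its cut is valid for $Q_f^k$ whenever $f_i<1$.

\medskip
\emph{The functions $\ell_i$.} Put
\[
\ell_i=\Bigl(\frac1{c_i}+c_{i+1}+\frac{c_{i+1}}{c_i}\Bigr)(1-x_i).
\]
Using $x_{i+1}+x_{i+2}=1-x_i$, we find
\[
1+\ell_i=e_{i+1}+\frac{1+c_{i+1}}{c_i}\,e_i ,
\]
so $\ell_i\ge-1$ on $B$. If $x_i>1$ and $x_{i+1}>1$, then $x_{i+2}<0$, and hence $e_{i+1}(x)<0$. Any two indices are consecutive modulo $3$, so (\ref{caps}) holds.

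\medskip
\emph{The sum $W$.} Let $d_i=(1-f_i)^+$, and shift the indices cyclically so that $d_1$ is largest. Then $2(d_1+d_2)\ge d_1+d_2+d_3\ge2$. Also $e_3(f)\ge0$ gives $d_3/c_3\ge-f_1$. Therefore
\[
d_1\ge d_2,\qquad d_1\ge1-d_2,\qquad d_3+\frac{d_3}{c_3}\ge1-f_3-f_1=f_2\ge1-d_2 .
\]
Keep five of the nine nonnegative terms of $W=\sum_i\bigl(\frac1{c_i}+c_{i+1}+\frac{c_{i+1}}{c_i}\bigr)d_i$. Since $p/c+cq\ge2\min\{p,q\}$ for $p,q\ge0$ and $c>0$, we get
\[
W\ \ge\ \Bigl[\frac{d_1}{c_1}+c_1\Bigl(d_3+\frac{d_3}{c_3}\Bigr)\Bigr]+\Bigl[\frac{d_2}{c_2}+c_2d_1\Bigr]
\ \ge\ 2(1-d_2)+2d_2\ =\ 2. \qedhere
\]
\end{proof}

\section{Split closure vs.\ the integer hull}

\begin{proof}[Proof of Theorem~\ref{thm:bad}]
Take an integer $M\ge\alpha$, and let
\[
f=(\tfrac12,0),\qquad r^1=(M,-1),\qquad r^2=(-M,-1).
\]
In a solution of (\ref{model}), $s\ne0$ and $s_1+s_2=-x_2$ is an integer. So $s_1+s_2\ge1$ on $R_f^2$, and the point $\bar s=(\frac1{4M},\frac1{4M})$ is not in $\alpha R_f^2$.

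Let $S=\{c\le ax_1+bx_2\le c+1\}$ be a split with $f$ in its interior. Then $a$ is odd and $f$ lies on the middle line of $S$, so $\psi_S(r)=2|ar_1+br_2|$. Hence
\[
\psi_S(r^1)+\psi_S(r^2)=2|aM-b|+2|aM+b|\ge4M|a|\ge4M .
\]
This shows that $\bar s\in S_f^2$.
\end{proof}

The inequality $s_1+s_2\ge1$ is the cut of the flat triangle with vertices $(\frac12\pm M,-1)$ and $(\frac12,\frac1{2M-1})$. Up to a change of coordinates, this is one of the triangles used in \cite[Section 8]{bbcm}. Taking $f$ half-integral lets the triangle inequality replace the analysis of pseudo-splits carried out there.

\end{document}
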